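# A Short Proof of the Vanishing Price of Anarchy in Coordinative Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a cooperative problem in which $N$ participants, with compact action sets and continuous costs and impacts, are coupled through a closed convex cost of $M$ common goods. Wang showed that at an optimal dual price some choice of best responses nearly clears the market, with an error controlled by $M$ and by the nonconvexity of the individual participants. We give a short, self-contained proof of this theorem. We minimize one augmented Lagrangian over lotteries having $N+M+1$ slots. One linear dependence empties a slot, and the empty slot yields both market clearing and the fact that at most $M$ participants randomize. No subdifferential calculus, separation theorem, Carathéodory theorem or Shapley-Folkman lemma is invoked. Wang's upper bounds on the duality gap follow with smaller constants, both for smooth penalties and for closed convex constraints with an interior feasible point.

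**Keywords:** nonconvex optimization, duality gap, price of anarchy, cooperative optimization, augmented Lagrangian.

## 1 Introduction

In a power grid or a commodity market, many participants affect one another only through a few totals, such as load or demand. Their individual choices are often nonconvex: a plant is on or off, and a device is bought or not. A planner who wants to minimize the total cost faces the problem

$$
\text{minimize } \Big\{F(x)=\sum_{i=1}^N p_i(x_i)+f\Big(\sum_{i=1}^N g_i(x_i)\Big)\Big\},\qquad \text{subject to } x_i\in\mathcal X_i,\quad i=1,\dots,N. \tag{1}
$$

Throughout, each $\mathcal X_i$ is a nonempty compact subset of a Euclidean space, and $p_i:\mathcal X_i\to\mathbb R$ and $g_i:\mathcal X_i\to\mathbb R^M$ are continuous. The social cost $f:\mathbb R^M\to(-\infty,+\infty]$ is convex, closed (lower semicontinuous), and finite somewhere. Taking $f$ to be $0$ on a nonempty closed convex set $\mathcal A$ and $+\infty$ elsewhere gives the constrained problem

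$$
\text{minimize } \sum_{i=1}^N p_i(x_i),\qquad \text{subject to } \sum_{i=1}^N g_i(x_i)\in\mathcal A,\quad x_i\in\mathcal X_i,\quad i=1,\dots,N. \tag{2}
$$

Suppose that the planner posts a price for the common goods and each participant responds in its own interest. Wang [15] proved that, at an optimal dual price, ties among best responses can be broken so that the outcome is nearly optimal for (1) when $f$ is smooth, and nearly feasible and optimal for (2). The errors do not grow with $N$. Both results rest on a near-optimality condition, Theorem 1 of [15]. Our question is:

> How little convex analysis is needed to prove this condition?

The usual explanation of such results comes from economics. The Shapley-Folkman lemma, published by Starr [12], expresses a point in the convex hull of a sum of sets in $\mathbb R^M$ using at most $M$ convexified summands. Short proofs have been given through extreme points by Artstein [1], through the conic Carathéodory theorem by Zhou [17], and through faces by Dey and Xu [7]. Cassels [6] and Starr [13] gave probabilistic and sequential approaches to the associated distance estimates.

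In optimization, Aubin and Ekeland [2] used the lemma to bound duality gaps. Refinements and algorithms appear in [4, 8, 14]. The closest work to [15] is that of Bonnans, Liu, Oudjane, Pfeiffer and Wan [5], who relax the problem by lotteries. For smooth costs they combine duality, the Shapley-Folkman lemma and Cassels' estimate, and reduce the dependence on $M$ from quadratic to linear. The proofs in [15] and [5] both have two stages. Convex duality first produces a market-clearing point of a convexified problem, and the Shapley-Folkman lemma then makes that point sparse.

We replace the two stages by one minimization. We store all the participants' lotteries in $N+M+1$ slots and minimize an augmented Lagrangian. A minimizer can always leave one slot empty. Any participant may use that slot to try any action, and this is enough to force market clearing. The minimizer is already sparse, since only $N+M$ slots are occupied. The linear dependence and the multiplier update that we use are classical, and are credited in Section 4.1. Our contribution is the way the empty slot joins them.

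We prove the near-optimality condition under its original hypotheses, and derive the upper bounds of Theorems 2 and 3 of [15]. Two details of the printed statements are false and are corrected here: a stray factor $N$ in Theorem 1, and a lower bound on the cost in Theorem 3. Section 4.2 gives counterexamples, and explains why $\mathcal A$ must be closed. All references to [15] concern the 2015 preprint. We do not treat its algorithmic results.

**Outline** Section 2 sets up the dual problem. Section 3 proves the near-optimality condition and the duality gap bounds. Section 4 compares the proof and the statements with earlier ones, and Section 5 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, $\mathcal B(0,\epsilon)$ is the closed ball of radius $\epsilon$, and $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$. We write $\operatorname{conv}$ for the convex hull, $\partial$ for the subdifferential, and $f^\star(\mu)=\sup_u\{\mu^Tu-f(u)\}$ for the conjugate of $f$.

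## 2 Primal and Dual Problems

For a price $\mu\in\mathbb R^M$, let

$$
q_0(\mu)=\inf_{u\in\mathbb R^M}\{f(u)-\mu^Tu\}=-f^\star(\mu),\qquad q_i(\mu)=\min_{a\in\mathcal X_i}\{p_i(a)+\mu^Tg_i(a)\},\quad i=1,\dots,N.
$$

The *dual problem* is

$$
\text{maximize } \Big\{Q(\mu)=q_0(\mu)+\sum_{i=1}^N q_i(\mu)\Big\}. \tag{D}
$$

Let $F^*$ and $Q^*$ be the optimal values of (1) and (D). Taking $a=x_i$ and $u=\sum_i g_i(x_i)$ gives $Q(\mu)\le F(x)$, so $Q^*\le F^*$. An *optimal multiplier* is a price $\mu^*$ at which $Q$ attains a finite maximum.

An action attaining $q_i(\mu)$ is a *best response* of participant $i$ to $\mu$. A profile of best responses to $\mu^*$ is what [15] calls a solution to the dual problem. If $s$ attains $q_0(\mu)$, then for every $\nu$,

$$
f^\star(\nu)\ge \nu^Ts-f(s)=f^\star(\mu)+(\nu-\mu)^Ts,
$$

which says that $s\in\partial f^\star(\mu)$.

## 3 Bounding the Duality Gap with One Spare Slot

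We first recall the measures of nonconvexity and introduce the objects over which we minimize. We then prove the main theorem and apply it to smooth and constrained problems.

### 3.1 Preliminaries

Following [15], let

$$
\mathcal W_i=\{(z,y)\mid z\ge p_i(a),\ y=g_i(a)\text{ for some }a\in\mathcal X_i\}.
$$

This set is closed, being the sum of a compact set and a closed ray. The *convexity gaps* are

$$
\delta_g=\sup\|y-y'\|,\qquad \delta_p=\sup|z-z'|.
$$

Both suprema run over all $i$ and all segments $[(z,y),(z',y')]$ contained in $\operatorname{conv}(\mathcal W_i)\setminus\mathcal W_i$, and are $0$ if there is no such segment. The value $\delta_p=+\infty$ is allowed.

A *plan* consists of a vector $s\in\mathbb R^M$ and $K=N+M+1$ *slots*. Slot $k$ holds an owner $i_k\in\{1,\dots,N\}$, an action $a_k\in\mathcal X_{i_k}$, and a weight $\lambda_k\ge0$. The weights owned by each participant must sum to $1$. A slot of weight zero is *empty*. A plan determines the mean costs, mean impacts and excess demand

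$$
(z_i,y_i)=\sum_{k:\,i_k=i}\lambda_k\big(p_i(a_k),g_i(a_k)\big),\qquad r=\sum_{i=1}^N y_i-s.
$$

Its Lagrangian is

$$
\Lambda(\mu)=f(s)+\sum_{i=1}^N z_i+\mu^Tr=\big(f(s)-\mu^Ts\big)+\sum_{i=1}^N\big(z_i+\mu^Ty_i\big).
$$

Comparing the last expression with $Q$ term by term, we have

$$
\Lambda(\mu)\ge Q(\mu)\qquad\text{for every plan and every }\mu. \tag{3}
$$

### 3.2 Main Results on Duality Gap

**Theorem 1 (Near-Optimality Condition)** *Suppose that (D) has an optimal multiplier $\mu^*$. Then there are best responses $\check x_1,\dots,\check x_N$ to $\mu^*$ and a vector $s$ attaining $q_0(\mu^*)$, so that $s\in\partial f^\star(\mu^*)$, such that*

$$
\Big\|s-\sum_{i=1}^N g_i(\check x_i)\Big\|\le M\delta_g,\qquad \Big|(\mu^*)^T\Big(s-\sum_{i=1}^N g_i(\check x_i)\Big)\Big|\le M\delta_p. \tag{4}
$$

*Proof.* Choose a plan that minimizes

$$
\Phi=\Lambda(\mu^*)+\tfrac12\|r\|^2 .
$$

One exists. Indeed, $\Phi$ is lower semicontinuous and finite somewhere, the slots range over a compact set, and the bound $\Phi\ge Q^*+\frac12\|r\|^2$ from (3) keeps $s$ bounded on each sublevel set.

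*Step 1: Empty a slot.* The $K$ vectors $(g_{i_k}(a_k),e_{i_k})\in\mathbb R^{M+N}$ satisfy a linear relation with coefficients $c_k$, not all zero. Choose its sign so that $\sum_k c_kp_{i_k}(a_k)\le0$. The $c_k$ of each owner sum to zero, so some $c_k$ is negative. Replace $\lambda$ by $\lambda+tc$, with $t\ge0$ as large as nonnegativity permits. This preserves each owner's total weight and $r$, and does not increase $\sum_i z_i$. We therefore have a minimizer with an empty slot.

*Step 2: Use the empty slot.* Put $\mu=\mu^*+r$. Suppose that, for every $t\in(0,1)$, the plan can be altered so that $r$ changes by $t\Delta$ and $f(s)+\sum_i z_i$ changes by at most $t\theta$. Then $\Phi$ changes by at most $t(\theta+\mu^T\Delta)+\frac12t^2\|\Delta\|^2$, so minimality gives $\theta+\mu^T\Delta\ge0$. Two such alterations are available.

- For any $i$ and $a\in\mathcal X_i$, multiply the weights of $i$ by $1-t$, and give $i$ the empty slot with action $a$ and weight $t$. Here $\theta=p_i(a)-z_i$ and $\Delta=g_i(a)-y_i$.
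- For any $u$ with $f(u)<\infty$, replace $s$ by $(1-t)s+tu$. By convexity we may take $\theta=f(u)-f(s)$ and $\Delta=s-u$.

The resulting inequalities say that

$$
z_i+\mu^Ty_i=q_i(\mu)\quad(i=1,\dots,N),\qquad f(s)-\mu^Ts=q_0(\mu). \tag{5}
$$

Summing these and using (3), we obtain

$$
Q^*\ge Q(\mu)=\Lambda(\mu)=\Lambda(\mu^*)+\|r\|^2\ge Q^*+\|r\|^2 .
$$

Hence $r=0$. Thus $s=\sum_i y_i$, and (5) holds with $\mu=\mu^*$.

*Step 3: Round.* Fix $i$. The mean $(z_i,y_i)$ lies on the hyperplane $z+(\mu^*)^Ty=q_i(\mu^*)$, and no point of $\mathcal W_i$ lies below it. So the points $(p_i(a_k),g_i(a_k))$ of the nonempty slots of $i$ lie on it too. Move from $(z_i,y_i)$ straight toward any one of them, and stop at the first point $(z_i',y_i')$ of the closed set $\mathcal W_i$. Take $\check x_i\in\mathcal X_i$ with $g_i(\check x_i)=y_i'$ and $p_i(\check x_i)\le z_i'$. The stopping point is on the hyperplane, so $\check x_i$ is a best response.

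Before it stops, the path lies in $\operatorname{conv}(\mathcal W_i)\setminus\mathcal W_i$. Therefore $d_i=y_i-g_i(\check x_i)$ satisfies

$$
\|d_i\|\le\delta_g,\qquad |(\mu^*)^Td_i|=|z_i'-z_i|\le\delta_p .
$$

At most $N+M$ slots are nonempty, and every participant owns at least one. So all but at most $M$ participants own exactly one, and for these $d_i=0$. Since $s-\sum_i g_i(\check x_i)=\sum_i d_i$, we obtain (4). ■

This completes the proof of the main theorem. The freedom left in Step 3 gives better constants.

**Corollary 1 (Choice of Rounding)** *In Theorem 1, the vector $d=s-\sum_i g_i(\check x_i)$ can be made to satisfy, in addition to (4), either one of the following:*

*(a) $\|d\|\le\sqrt M\,\delta_g$;*

*(b) $(\mu^*)^Td\le0$.*

*Proof.* Since $y_i$ is a mean, for any $h\in\mathbb R^M$ some nonempty slot of $i$ has $h^T(y_i-g_i(a_k))\le0$. Moving toward that slot in Step 3 gives $h^Td_i\le0$. For (a), treat the participants in order with $h=d_1+\dots+d_{i-1}$. Then $\|d\|^2\le\sum_i\|d_i\|^2\le M\delta_g^2$. For (b), take $h=\mu^*$ for every $i$. ■

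Because $\check x_i$ and $s$ attain $q_i(\mu^*)$ and $q_0(\mu^*)$, we also have

$$
Q^*=\sum_{i=1}^N p_i(\check x_i)+f(s)-(\mu^*)^Td. \tag{6}
$$

To apply this identity we need an optimal multiplier. One lemma covers both applications.

**Lemma 1** *Suppose that $Q$ is finite somewhere, and that $f$ is bounded above near $\bar y=\sum_i g_i(\bar x_i)$ for some $\bar x_i\in\mathcal X_i$. Then (D) has an optimal multiplier.*

*Proof.* Let $f\le b$ on $\bar y+\mathcal B(0,\epsilon)$, with $\epsilon>0$. For $\mu\ne0$, taking $a=\bar x_i$ and $u=\bar y+\epsilon\mu/\|\mu\|$ gives

$$
Q(\mu)\le\sum_i p_i(\bar x_i)+b-\epsilon\|\mu\|.
$$

Also $Q$ is upper semicontinuous, as an infimum of affine functions. Hence it attains a finite maximum. ■

The convex function $f$ is called *$\beta$-strongly smooth* if it is finite and differentiable, with $f(v)\le f(u)+\nabla f(u)^T(v-u)+\frac\beta2\|v-u\|^2$ for all $u,v$.

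**Theorem 2 (Smooth Penalties)** *If $f$ is $\beta$-strongly smooth, then (D) has an optimal multiplier, and some profile $\check x$ of best responses to it satisfies*

$$
F^*\le F(\check x)\le F^*+\tfrac12\beta M\delta_g^2 .
$$

*Proof.* Lemma 1 applies, since $f$ is continuous and $Q(\nabla f(0))$ is finite. Take $\check x,s,d$ from Corollary 1(a). As $s$ minimizes $f(u)-(\mu^*)^Tu$, we have $\nabla f(s)=\mu^*$. Smoothness and (6) give

$$
F(\check x)=\sum_i p_i(\check x_i)+f(s-d)\le Q^*+\tfrac\beta2\|d\|^2\le F^*+\tfrac12\beta M\delta_g^2.
$$

The lower bound is the definition of $F^*$. ■

The error bound in Theorem 2 of [15] is $2\beta M^2\delta_g^2$. A bound linear in $M$, with a different measure of nonconvexity, was obtained earlier in [5].

**Theorem 3 (Hard Constraints)** *In problem (2), let $\mathcal A$ be closed and convex, and suppose that $\sum_i g_i(\bar x_i)$ is interior to $\mathcal A$ for some $\bar x_i\in\mathcal X_i$. Then (D) has an optimal multiplier, and some profile $\check x$ of best responses to it satisfies*

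$$
\sum_{i=1}^N g_i(\check x_i)\in\mathcal A+\mathcal B(0,M\delta_g),\qquad \sum_{i=1}^N p_i(\check x_i)\le F^*.
$$

*Proof.* Lemma 1 applies, since $f=0$ on $\mathcal A$ and $Q(0)$ is finite. Take $\check x,s,d$ from Corollary 1(b). As $f(s)$ is finite, we have $s\in\mathcal A$ and $f(s)=0$. Thus (4) gives the inclusion, and (6) gives $\sum_i p_i(\check x_i)=Q^*+(\mu^*)^Td\le F^*$. ■

Theorem 3 of [15] has the same constraint violation, with $F^*+M\delta_p$ as its upper bound on the cost.

### 3.3 Asymptotic Price of Anarchy

Consider a family of problems as in Theorem 2, with $\beta$ and $\delta_g$ bounded and $F^*\ge cN$ for a constant $c>0$. The coordinated best responses then satisfy

$$
\frac{F(\check x)-F^*}{F^*}\le\frac{\beta\delta_g^2}{2c}\cdot\frac MN .
$$

So the minimal price of anarchy tends to zero as $N/M\to\infty$.

## 4 Comparison with Earlier Work

We now identify what the proof removes and what it borrows, and then justify the corrections to the statements.

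### 4.1 The Role of the Spare Slot

The table lists the tools used for each task in [15] and here.

| Task | Proof in [15] | Present proof |
|---|---|---|
| Clear the market on average | Subdifferential of a maximum over a compact family, with the sum rule | Expansion of a square (Step 2) |
| Leave at most $M$ participants randomizing | Shapley-Folkman lemma, via Carathéodory's theorem and basic feasible solutions | Counting the slots left after Step 1 |
| Bound the gap for smooth $f$ | Duality of strong smoothness and strong convexity | The definition of smoothness |

Substituting a short proof of the Shapley-Folkman lemma [1, 7, 17] into the earlier argument shortens the second row but leaves the first. The route of [5] likewise uses both a duality result and that lemma.

With a fixed number of slots, these results are not needed. Compactness is immediate, so no theorem on convex hulls is required for existence. The plan is almost sparse from the start, so Step 1 is performed once, with no induction. The same empty slot then supplies every variation needed in Step 2. Apart from definitions, the proof of Theorem 1 uses two facts: a lower semicontinuous function attains its minimum on a nonempty compact set, and $K$ vectors in $\mathbb R^{K-1}$ are dependent.

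The individual moves are not new.

- Step 1 is the elimination move from the standard proof of Carathéodory's theorem. The lifted vectors appear in [15, 17], and the count of $N+M$ actions appears in [4].
- Freeing one point of a convex combination to insert a better one is familiar from Wolfe's nearest-point algorithm [16] and Bárány's colorful Carathéodory theorem [3].
- The price $\mu^*+r$ is the multiplier update of Hestenes [9] and Powell [10]. Its interpretation as dual ascent is due to Rockafellar [11].
- The lottery formulation is that of [5], and Step 3 is a variant of the rounding in [15].
- Corollary 1(a) uses the standard greedy rule for balancing vectors. The order $\sqrt M$ goes back to [6, 12]; see also the sequential construction in [13].

### 4.2 Remarks on the Original Statements

**Example 1 (The factor $N$)** Theorem 1 of [15] is printed with $Ns$ in place of $s$ in (4). Let $M=1$, $\mathcal X_i=\{0\}$, $p_i=0$, $g_i=1$ and $f(u)=u^2/2$. Then $\delta_g=0$, $\mu^*=N$ and $\partial f^\star(\mu^*)=\{N\}$. The printed inequality reads $|N^2-N|\le0$, which fails for $N\ge2$. The form without $N$ is the one actually applied in the estimates for Theorems 2 and 3 of [15]. The printed form is correct when the social cost is normalized as $Nf(u/N)$: its conjugate is $Nf^\star$, and our Theorem 1 then gives that form.

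**Example 2 (No lower bound on the cost)** Theorem 3 of [15] also asserts $F^*\le\sum_i p_i(\check x_i)$. This can fail, because $\check x$ need not be feasible. Let $N=M=1$, $\mathcal X_1=\{-1,0,1\}$, $g_1(a)=a$, $p_1(a)=1-a^2$ and $\mathcal A=[-\frac12,\frac12]$. Then $F^*=1$ and $Q(\mu)=-\frac32|\mu|$, so $\mu^*=0$. The only best responses are $\pm1$, and both cost $0$.

**Example 3 (Closedness)** The duality framework of [15] writes $f$ as its own biconjugate, which presupposes that $f$ is closed. For Theorem 3 this assumption is necessary. Let $N=M=1$, $\mathcal X_1=[0,1]$, $g_1(a)=a$, $p_1(a)=a+a^2$ and $\mathcal A=(0,\infty)$. Then $\delta_g=0$ and the optimal multipliers form the interval $[-1,0]$. The only best response to any of them is $0\notin\mathcal A$. For a convex set that is not closed, Theorem 3 holds with the closure of $\mathcal A$ in the inclusion, since taking the closure leaves $Q$ unchanged and does not increase $F^*$.

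## 5 Concluding Remarks

We have derived Wang's near-optimality condition from a single minimization over plans with $N+M+1$ slots. One linear dependence empties a slot. At an optimal multiplier, that slot forces the market to clear on average and leaves at most $M$ participants to be rounded. The bounds for smooth penalties and hard constraints then follow from one identity.

The proof establishes existence only, since it starts from a global minimizer. Its two moves, emptying a slot and refilling it with a better response, suggest a coordination method that stores only $N+M+1$ actions. We leave the analysis of such a method open.
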